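\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,latexsym,theorem,natbib}

\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cond}{\mathrm{cond}\,}
\newcommand{\Ti}{\mathrm{Ti}_2}
\newcommand{\ee}{{\mathrm e}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\proofend}{\hfill$\square$}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title{The least growth rate of the K-criterion for equidistant designs in
polynomial regression with stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trends in temporal and spatial data are often fitted to equally spaced,
correlated observations. The K-criterion judges such an experiment by the
condition number of its Fisher information matrix. We determine how small this
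number can be for the trend $\alpha_0+\alpha_1s+\dots+\alpha_ps^p$ when both
the equidistant design and the stationary covariance structure are chosen
freely. Up to factors polynomial in $p$, the answer is $\Lambda^p$ with an
explicit constant $\Lambda\approx 2.080$. This rate is reached by an
Ornstein-Uhlenbeck process of higher order. It lies below the bound with base
$3.210$ known for uncorrelated errors, while for the ordinary
Ornstein-Uhlenbeck process and equidistant designs starting at the origin the
best base is $(1+\sqrt2)^4\approx 33.97$. For centred equidistant designs we
identify the infimum exactly, for every $p$, as the value of a semidefinite
program. The rates extend to additive trends on equidistant grids with
separable covariance. Equal spacing is essential: on $p+2$ points with
rationally independent gaps, stationary errors can bring the condition number
arbitrarily close to one.
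\end{abstract}

\section{Introduction}
\label{sec:sec1}

Measurements of a process in time or space are usually taken at regular
intervals, and neighbouring errors are seldom independent. The quality of a
fitted trend then depends on the sampling points and on the covariance
structure together. Most of the design theory for this situation concerns the
size of the covariance matrix of the estimator \citep[see, e.g.,][]{ks,dpz}.
The K-criterion of \citet{yz} concerns its shape. It asks for the smallest
condition number of the Fisher information matrix (FIM), in order to limit
collinearity and sensitivity to perturbations. For polynomial models with
uncorrelated errors it was studied further by \citet{rz} and \citet{myz}.

In the uncorrelated case the limits of this approach are well understood. The
FIM of a trend of degree $p$ is a positive definite Hankel matrix, and such
matrices are exponentially ill-conditioned \citep{tyr}. \citet{beck} proved
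that for $p\geq2$ the condition number is at least
\begin{equation}
\label{beckbound}
\frac{\Lambda_0^p}{16(p+1)}, \qquad \text{where}\quad
\Lambda_0:=\exp\Big(\frac4\pi\Ti(1)\Big)\approx3.210, \quad
\Ti(x):=\int_0^x\frac{\arctan u}u\,\dd u,
\end{equation}
and that among Hankel matrices this is sharp up to a factor of order $p$.
Later work covers the intermediate singular values \citep{bt} and Vandermonde
matrices with nodes on the unit circle \citep{su}. These results do not apply
to generalized least squares, where an inverse covariance matrix stands
between the two Vandermonde factors and the FIM is no longer Hankel.

\citet{baran} introduced K-optimality for correlated observations. He treated
linear trends driven by Ornstein-Uhlenbeck (OU) processes and sheets, proved
that equidistant designs for the process have a K-optimal step size, and
proposed other base functions and other correlation structures for further
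study. In his model correlation can remove collinearity almost entirely: with
correlation function $\ee^{-\beta|s|}$ and design $\{0,2\beta\}$, the FIM
tends to the identity as $\beta\to0$. This raises the question of how much the
most favourable correlation structure can achieve for trends of higher degree.

We answer this question for all stationary errors and all equidistant designs.
Correlation can break the bound \eqref{beckbound} by an exponential factor,
but it cannot prevent exponential growth. The best possible base is obtained
from $\Lambda_0$ by replacing $\Ti(1)$ with $\Ti(x_0)$, where
$x_0\approx0.5963$. The main step is an entrywise comparison. It shows that
every centred equidistant experiment is at least as badly conditioned as the
observation of a stationary process and its first $p$ derivatives at a single
point.

The proof of the comparison uses two classical tools: the Fischer--Frobenius
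passage from Toeplitz to Hankel forms \citep{ioh}, and the description of
three-term recurrences by matchings and weighted walks \citep{fla,vie}. Our
analysis of the one-point experiment adapts the potential theoretic approach
of \citet{beck} to a different weight.

\section{Stationary processes with polynomial trend}
\label{sec:sec2}

For $p\geq1$ let
\begin{equation}
\label{model}
Y(s)=\alpha_0+\alpha_1s+\dots+\alpha_ps^p+U(s),\qquad s\in{\mathbb R},
\end{equation}
where $U$ is a real, zero mean, stationary Gaussian process with known
covariance function
\begin{equation*}
{\mathsf E}\,U(s)U(t)=\int_{\mathbb R}\ee^{\ii\omega(s-t)}\,\mu(\dd\omega).
\end{equation*}
The spectral measure $\mu$ is finite and symmetric, and otherwise arbitrary.
The process is observed at $s_0<s_1<\dots<s_N$ with $N\geq p$. Throughout, the
covariance matrix $C$ of the observations is assumed to be nonsingular. The
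FIM on $(\alpha_0,\dots,\alpha_p)$ and the K-criterion are
\begin{equation*}
\I=HC^{-1}H^{\top},\quad H:=\big[s_r^j\big]_{0\leq j\leq p,\;0\leq r\leq N},
\qquad\text{and}\qquad
\K:=\cond\I=\frac{\lambda_{\max}(\I)}{\lambda_{\min}(\I)}.
\end{equation*}
An equidistant design with step size $d>0$ and centre $m\in{\mathbb R}$
consists of the points
\begin{equation}
\label{design}
s_r=m+(r-N/2)d,\qquad r=0,1,\dots,N.
\end{equation}
It is called centred if $m=0$. The increasing domain designs
$\{0,d,\dots,Nd\}$ of \citet{baran} correspond to $m=Nd/2$.

\subsection{Reduction of centred equidistant designs}
\label{subs:subs2.1}

Let ${\mathcal M}_p$ be the set of symmetric measures $\nu$ on ${\mathbb R}$
with at least $p+1$ support points and finite moments
$\nu_k:=\int\omega^k\nu(\dd\omega)$, $0\leq k\leq2p$. For
$\nu\in{\mathcal M}_p$ put
\begin{equation*}
\Sigma_\nu:=\Big[\ii^{\,j-k}\,\frac{\nu_{j+k}}{j!\,k!}\Big]_{j,k=0}^p,
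\qquad\text{and let}\qquad
\kappa_p:=\inf_{\nu\in{\mathcal M}_p}\cond\Sigma_\nu .
\end{equation*}
The matrix $\Sigma_\nu$ is real and positive definite. It is the covariance
matrix of the Taylor coefficients $U^{(j)}(0)/j!$, $0\leq j\leq p$, of a
process with spectral measure $\nu$. Every positive definite Hankel matrix is
the moment matrix of a measure \citep[Chapter 9]{sch}. Hence $\kappa_p$ is the
value of a semidefinite program: minimize $\kappa$ over
$\nu_0,\nu_2,\dots,\nu_{2p}$ subject to $I\preceq\Sigma_\nu\preceq\kappa I$.

\begin{thm}
\label{compare}
Let model \eqref{model} be observed on a centred equidistant design. Then the
entries of $\I$ and $\I^{-1}$ with $j-k$ odd vanish, and there is a measure
$\nu\in{\mathcal M}_p$ such that for all $0\leq j,k\leq p$
\begin{equation}
\label{entrywise}
\I_{jk}\geq(\Sigma_\nu^{-1})_{jk}\geq0
\qquad\text{and}\qquad
\ii^{\,k-j}(\I^{-1})_{jk}\geq\ii^{\,k-j}(\Sigma_\nu)_{jk}\geq0 .
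\end{equation}
Moreover, the infimum of $\K$ over all stationary processes and all centred
equidistant designs equals $\kappa_p$. It is approached by designs of $p+1$
points with $d\to0$.
\end{thm}

Thus a single measure $\nu$ bounds both the FIM and its inverse from below. In
the Loewner order this would force $\I=\Sigma_\nu^{-1}$, which is why the
comparison is made entry by entry.

Inequalities \eqref{entrywise} are preserved when the regressors are
multiplied by positive constants. For the base functions $s^j/j!$, for
instance, $\Sigma_\nu$ becomes unitarily similar to a Hankel matrix. In that
parametrization \eqref{beckbound} therefore holds on centred equidistant
designs for all stationary errors. Below we keep the parametrization
\eqref{model}, which is the one used by \citet{yz} and \citet{baran}.

\begin{ex}
\label{ex1}
Clearly $\kappa_1=1$. For $p=2$ one eigenvalue of $\Sigma_\nu$ is $\nu_2$, and
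the other two differ by at least $\nu_2$. So $\kappa_2\geq2$, and the moments
$(\nu_0,\nu_2,\nu_4)=(3/2,1,6)$ give $\kappa_2=2$.

For $p=2$ the bound $\K\geq2$ holds for every centre $m$. Let $\I_c$ be the
FIM of the design translated to centre $0$, with $\nu$ as in Theorem
\ref{compare}. Put $S:=\I^{-1}$ and $\eta:=-(\I_c^{-1})_{02}/S_{22}$.
Expanding powers of $s-m$ gives $S_{02}=(m^2-\eta)S_{22}$,
$S_{12}=-2mS_{22}$ and $\I_{11}\geq(\I_c)_{11}$. By \eqref{entrywise},
$2\eta S_{22}\geq\nu_2\geq1/(\I_c)_{11}\geq1/\I_{11}\geq\lambda_{\min}(S)$.
Therefore
\begin{equation*}
\lambda_{\max}(S)-\lambda_{\min}(S)\geq2\sqrt{S_{02}^2+S_{12}^2}
=2S_{22}\sqrt{(m^2-\eta)^2+4m^2}\geq2S_{22}\min\{\eta,2\}
\geq\lambda_{\min}(S).
\end{equation*}
Hence nearly perfect conditioning on equidistant designs is already impossible
for a quadratic trend.
\end{ex}

\subsection{Optimal growth rate for equidistant designs}
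\label{subs:subs2.2}

The function $\log(1+x^{-2})+2x^{-1}\arctan x$ is strictly decreasing for
$x>0$. Its values at $1/2$ and $3/5$ are $3.46\ldots$ and $3.13\ldots$, so
there is a unique $x_0\in\,]1/2,3/5[$ with
\begin{equation}
\label{x0}
\log\Big(1+\frac1{x_0^2}\Big)+\frac{2\arctan x_0}{x_0}=\pi .
\end{equation}
Define
\begin{equation*}
\Lambda:=\exp\Big(\frac4\pi\Ti(x_0)\Big).
\end{equation*}
Numerically, $x_0\approx0.5963$ and $\Lambda\approx2.080$.

\begin{thm}
\label{lower}
For model \eqref{model} with any stationary process $U$ and any equidistant
design \eqref{design},
\begin{equation}
\label{lowerbound}
\K\geq\frac{\Lambda^p}{120\,p(p+1)} .
\end{equation}
\end{thm}

The bound does not depend on the sample size, the step size, the centre or the
covariance function. The denominator has not been optimized, and the bound is
informative only for large $p$. The base, however, cannot be improved. To
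describe the process which shows this, let
\begin{equation}
\label{Edef}
E(\omega):=\sum_{j=0}^p\frac{\omega^{2j}}{(j!)^2}.
\end{equation}

\begin{thm}
\label{upper}
Let $U$ have spectral density $1/\big(\pi(1+\omega^2)E(\omega)\big)$, and let
model \eqref{model} be observed on $\{0,d,\dots,pd\}$ or on the centred
translate of this design. Then for all sufficiently small $d>0$
\begin{equation*}
\K<2(p+1)^3\Lambda^p .
\end{equation*}
In particular, $\lim_{p\to\infty}\kappa_p^{1/p}=\Lambda$.
\end{thm}

One can write $E(\omega)=|q(\ii\omega)|^2$, where the polynomial $q$ has all
its zeros in the left half-plane. The process of Theorem \ref{upper} is the
stationary solution of $q(\dd/\dd s)U=U_0$, where $U_0$ is the OU process with
covariance $\ee^{-|s|}$. It is thus a continuous-time autoregression of order
$p+1$. As $\Lambda<\Lambda_0$, for large $p$ this experiment is exponentially
better conditioned than any design under uncorrelated errors.

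\begin{ex}
\label{ex2}
For $p=1$ the process of Theorem \ref{upper} has covariance
$(1+|s|)\ee^{-|s|}/2$, and $\Sigma_\mu=I/2$. On the design $\{0,d\}$ we have
$\K\to1$ as $d\to0$, by \eqref{limit} below. On the other hand $\K>1$ for each
$d>0$, since $\I_{01}=d\,\I_{00}/2\neq0$. So the existence of a K-optimal step
size, proved by \citet{baran} for OU errors, does not extend to all stationary
errors.
\end{ex}

\subsection{Comparison with OU errors and with irregular designs}
\label{subs:subs2.3}

We now locate the setting of \citet{baran} on this scale.

\begin{thm}
\label{ou}
Let $U$ be an OU process with correlation function $\ee^{-\beta|s|}$, and let
model \eqref{model} be observed on $\{0,d,\dots,Nd\}$. Then
\begin{equation*}
\frac{(1+\sqrt2)^{4p}}{54\,p^4(p+1)}\leq
\inf_{\beta>0,\;d>0,\;N\geq p}\K\leq(p+1)^3(1+\sqrt2)^{4p}.
\end{equation*}
\end{thm}

The base $(1+\sqrt2)^4\approx33.97$ is that of the Hilbert matrix
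\citep{todd}, which arises in the uncorrelated limit. On these designs first
order OU correlation therefore gains at most a polynomial factor, whereas
correlation of order $p+1$ lowers the base to $\Lambda$.

The next theorem shows that stationarity alone gives no lower bound.

\begin{thm}
\label{irregular}
Let $s_0<\dots<s_{p+1}$ be such that the gaps $s_r-s_{r-1}$ are linearly
independent over the rationals. For every $\delta>0$ there is a covariance
function of the form $\ee^{-\beta|s|}\sum_{j=0}^p\cos(\omega_js)$, $\beta>0$,
for which model \eqref{model} observed at these points has $\K<1+\delta$.
\end{thm}

Designs of this kind exist arbitrarily close to any equidistant design of
$p+2$ points. The frequencies $\omega_j$ depend on the design and may be very
large.

\section{Separable fields with polynomial trend}
\label{sec:sec3}

The planar counterpart of \eqref{model} with an additive trend is
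\begin{equation}
\label{2Dmodel}
Y(s,t)=\alpha_0+\sum_{j=1}^p\alpha_js^j+\sum_{j=1}^p\alpha_{p+j}t^j+U(s,t),
\end{equation}
where $U$ is a zero mean Gaussian field with
${\mathsf E}\,U(s,t)U(s',t')=R_1(s-s')R_2(t-t')$ for two covariance functions
as in Section \ref{sec:sec2}. For $p=1$ and exponential $R_1,R_2$ this is the
shifted OU sheet of \citet{baran}. The field is observed on a grid
$\boldsymbol\xi_1\times\boldsymbol\xi_2$ whose factors are equidistant designs
of at least $p+1$ points each. Let $\K$ be the condition number of the FIM on
$(\alpha_0,\dots,\alpha_{2p})$. For $l=1,2$ let $\K_l$ be the K-criterion of
model \eqref{model} with covariance $R_l$ and design $\boldsymbol\xi_l$.

\begin{thm}
\label{sheet}
For model \eqref{2Dmodel} on such a grid, $\K\geq\max\{\K_1,\K_2\}$. If
$R_1=R_2$ and $\boldsymbol\xi_1=\boldsymbol\xi_2$, then $\K\leq6\K_1$.
Consequently \eqref{lowerbound} holds for model \eqref{2Dmodel}, and
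$\K<12(p+1)^3\Lambda^p$ for a suitable separable field and grid.
\end{thm}

In the same way, Theorem \ref{ou} shows that the best base for OU sheets is
$(1+\sqrt2)^4$ when both factors of the grid start at the origin.

\section{Conclusions}
\label{sec:sec4}

On equidistant designs, a change of the stationary correlation structure can
reduce the growth of the K-criterion to $\Lambda^p$, up to polynomial factors,
and no further. Nearly perfect conditioning on such designs is possible for
linear trends only. The optimal rate is achieved with the minimal number of
observations, placed close together, under smooth noise.

Three questions remain open. We have not determined the polynomial factor in
$\kappa_p$. For $p\geq3$ we do not know whether the exact bound
$\K\geq\kappa_p$ holds for non-centred designs. Finally, Theorem \ref{sheet}
says nothing about non-separable stationary fields.

\begin{appendix}
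\section{Appendix}
\label{sec:secA}

A polynomial $f$ of degree at most $p$ is identified with its coefficient
vector, whose Euclidean norm is denoted by $\|f\|$. We write
\begin{equation*}
\I[f]:=f^{\top}\I f=\big(f(s_0),\dots,f(s_N)\big)C^{-1}
\big(f(s_0),\dots,f(s_N)\big)^{\top}.
\end{equation*}
The coefficient of $z^k$ in a power series $F$ is denoted by $[z^k]F$.

\subsection{Orthogonal decomposition of equidistant observations}
\label{subs:subsA.1}

Let the design be centred. To a real linear statistic
$\sum_r\gamma_rY(s_r)$ we attach the symbol
$F(z):=\sum_r\gamma_r\ee^{s_rz}$. The mean of the statistic is
$\sum_{k=0}^pk!\,\alpha_k[z^k]F$, and the covariance of two such statistics is
\begin{equation*}
\langle F,G\rangle:=\int F(\ii\omega)\overline{G(\ii\omega)}\,\mu(\dd\omega).
\end{equation*}
Since $C$ is nonsingular, this is a real inner product on the space of
symbols. Put
\begin{equation*}
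h(z):=\frac2d\sinh\frac{dz}2,\qquad c(z):=\cosh\frac{dz}2,\qquad
B_j:=h^jc^{N-j},\quad j=0,\dots,N .
\end{equation*}
The symbols are the homogeneous polynomials of degree $N$ in $\ee^{dz/2}$ and
$\ee^{-dz/2}$, so $B_0,\dots,B_N$ is a basis. Orthogonalizing it in the order
$B_N,B_{N-1},\dots,B_0$ yields orthogonal symbols
$L_j\in B_j+\mathrm{span}\{B_k:k>j\}$. Note that $L_j=z^j+O(z^{j+1})$. Let
\begin{equation*}
v_j:=\langle L_j,L_j\rangle>0,\qquad b_j:=v_j/v_{j+1}\quad(0\leq j<N).
\end{equation*}

Multiplication by $\tau:=c/h$ sends $B_j$ to $B_{j-1}$ for $j\geq1$. On the
imaginary axis $c$ is real and $h$ is purely imaginary, so
$\langle\tau F,G\rangle=-\langle F,\tau G\rangle$ for
$F,G\in\mathrm{span}\{B_1,\dots,B_N\}$. For $1\leq j\leq N$ the difference
$\tau L_j-L_{j-1}$ lies in the span of $L_j,\dots,L_N$. Its inner product with
$L_k$, $k\geq j$, equals $-\langle L_j,\tau L_k\rangle$. This is zero for $k=j$
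by skew-symmetry, equals $-v_j$ for $k=j+1$, and is zero for $k\geq j+2$.
Hence
\begin{equation}
\label{rec}
\tau L_N=L_{N-1},\qquad \tau L_j=L_{j-1}-b_jL_{j+1}\quad(1\leq j<N).
\end{equation}

We solve \eqref{rec} in both directions. Let $\sigma_N(j,r)$ be the sum of the
products $b_{k_1}\cdots b_{k_r}$ over all $r$-element subsets of
$\{j+1,\dots,N-1\}$ without two consecutive elements, with $\sigma_N(j,0)=1$.
Separating the subsets which contain $j$ gives
$\sigma_N(j-1,r)=\sigma_N(j,r)+b_j\sigma_N(j+1,r-1)$. By downward induction,
\begin{equation}
\label{matchings}
L_j=\sum_{0\leq r\leq(N-j)/2}\sigma_N(j,r)B_{j+2r}.
\end{equation}
Next, consider walks on the integers not exceeding $N$, where a step
$r\to r-1$ has weight $1$ and a step $r\to r+1$ has weight $b_r$. The weight
of a walk is the product of the weights of its steps. Let $w_N(j,k)$ be the
total weight of the walks from $N$ to $k$ with $N-j$ steps. Each of them has
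$(k-j)/2$ upward steps, so $w_N(j,k)=0$ unless $k-j$ is even and nonnegative.
Applying \eqref{rec} repeatedly to $B_j=\tau^{N-j}L_N$ gives
\begin{equation}
\label{walks}
B_j=\sum_{k=j}^N\ii^{\,k-j}w_N(j,k)L_k .
\end{equation}

The statistics with symbols $L_0,\dots,L_N$ are independent and form an
invertible transform of the sample. Those with $j>p$ have mean zero. Let
$A:=\big[[z^k]L_j\big]_{j,k=0}^p$, which is unit upper triangular, and let
$V:=\mathrm{diag}(v_0,\dots,v_p)$ and $\Phi:=\mathrm{diag}(0!,\dots,p!)$. Then
\begin{equation}
\label{factor}
\I=\Phi A^{\top}V^{-1}A\Phi,\qquad
\I^{-1}=\Phi^{-1}A^{-1}V(A^{-1})^{\top}\Phi^{-1}.
\end{equation}

\subsection{Proof of Theorem \ref{compare}}
\label{subs:subsA.2}

Keep the numbers $v_0,\dots,v_p$, and define polynomials $L^0_0,\dots,L^0_p$
by $L_p^0:=z^p$ and by recurrence \eqref{rec} with $p$ in place of $N$ and
$1/z$ in place of $\tau$. Then \eqref{matchings} and \eqref{walks} hold with
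$p$, $z^j$, $L_j^0$ in place of $N$, $B_j$, $L_j$. Let
$A_0:=\big[[z^k]L^0_j\big]_{j,k=0}^p$.

Each $B_l$ has nonnegative Taylor coefficients and begins with $z^l$, and
$\sigma_N(j,r)\geq\sigma_p(j,r)$. Thus \eqref{matchings} implies
\begin{equation}
\label{Acomp}
A_{jk}\geq(A_0)_{jk}\geq0 ,
\end{equation}
and both entries vanish if $j-k$ is odd.

We turn to the inverses. By \eqref{walks},
$(A_0^{-1})_{jk}=\ii^{\,k-j}w_p(j,k)$. Write
$z^j=\sum_{l=j}^pu_{jl}B_l+O(z^{p+1})$. Then $u_{jl}$ is the coefficient of
$(h/c)^l$ in the expansion of $z^jc^{-N}$ in powers of $h/c$. Since
$(h/c)'=c^{-2}$,
\begin{equation*}
u_{jl}=\mathop{\mathrm{Res}}_{z=0}\;z^jc^{-N}(c/h)^{l+1}c^{-2}
=[z^{l-j}]\,(z/h)^{l+1}c^{-(N+1-l)} .
\end{equation*}
For $z=2\ii\theta/d$ we have $z/h=\theta/\sin\theta$ and $1/c=1/\cos\theta$.
Both functions are even and have nonnegative Taylor coefficients in $\theta$,
and $N+1-l>0$. Hence $u_{jl}=\ii^{\,l-j}|u_{jl}|$, with $u_{jj}=1$. We
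substitute \eqref{walks} for $B_l$ and drop the terms with $k>p$, which are
$O(z^{p+1})$. This gives
\begin{equation}
\label{Ainvcomp}
\ii^{\,j-k}(A^{-1})_{jk}=\sum_{l=j}^p|u_{jl}|\,w_N(l,k)\geq w_N(j,k)
\geq w_p(j,k)=\ii^{\,j-k}(A_0^{-1})_{jk}.
\end{equation}
For the second inequality, prefix $N-p$ downward steps to each walk counted by
$w_p(j,k)$.

By \eqref{factor}, \eqref{Acomp} and \eqref{Ainvcomp}, the parity statement
holds, and so does \eqref{entrywise} with
$\Phi^{-1}A_0^{-1}V(A_0^{-1})^{\top}\Phi^{-1}$ in place of $\Sigma_\nu$. The
$(j,k)$ entry of this positive definite matrix is
\begin{equation}
\label{hankel}
\frac{\ii^{\,j-k}}{j!\,k!}\sum_{r=0}^pw_p(j,r)w_p(k,r)v_r .
\end{equation}
To see that it has the form $\Sigma_\nu$, take orthogonal vectors
$\varepsilon_0,\dots,\varepsilon_p$ in a Euclidean space with
$(\varepsilon_r,\varepsilon_r)=v_r$. On their span let
$J\varepsilon_r:=\varepsilon_{r-1}+b_r\varepsilon_{r+1}$, where terms with
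index $-1$ or $p+1$ are omitted. As $b_rv_{r+1}=v_r$, the operator $J$ is
self-adjoint. Further, $J^{p-j}\varepsilon_p=\sum_rw_p(j,r)\varepsilon_r$. So
the sum in \eqref{hankel} equals $\nu_{j+k}$, where
\begin{equation*}
\nu_l:=(J^{2p-l}\varepsilon_p,\varepsilon_p),\qquad 0\leq l\leq2p .
\end{equation*}
The Hankel matrix $[\nu_{j+k}]$ is positive definite, so it has a representing
measure, which must have at least $p+1$ support points. Since $\nu_l=0$ for
odd $l$, this measure can be symmetrized. This proves \eqref{entrywise}.

The largest eigenvalue of a nonnegative symmetric matrix is nondecreasing in
its entries, and multiplying the $(j,k)$ entries by $\ii^{\,k-j}$ is a unitary
similarity. Therefore
\begin{equation*}
\K=\lambda_{\max}(\I)\lambda_{\max}(\I^{-1})\geq
\lambda_{\max}(\Sigma_\nu^{-1})\lambda_{\max}(\Sigma_\nu)\geq\kappa_p .
\end{equation*}

Conversely, let $U$ have spectral measure $\mu\in{\mathcal M}_p$, let $N=p$,
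and let all design points tend to $0$. The matrix $(H^{\top})^{-1}CH^{-1}$
equals $\int\varphi_\omega\varphi_\omega^*\,\mu(\dd\omega)$, where
$\varphi_\omega$ is the coefficient vector of the polynomial interpolating
$\ee^{\ii\omega s}$ at the design points. A divided difference of order $j$ of
$\ee^{\ii\omega s}$ is bounded by $|\omega|^j/j!$ and tends to
$(\ii\omega)^j/j!$. By Newton's interpolation formula and dominated
convergence, the matrix tends to $\Sigma_\mu$. In particular $C$ is eventually
nonsingular, and
\begin{equation}
\label{limit}
\I^{-1}\longrightarrow\Sigma_\mu .
\end{equation}
Hence the infimum of $\K$ is $\kappa_p$. \proofend

\subsection{Estimates for the spectral factor}
\label{subs:subsA.3}

The even polynomial $E$ of \eqref{Edef} is positive on ${\mathbb R}$. So
$E(\omega)=|q(\ii\omega)|^2$ for a real polynomial $q(z)=\sum_{j=0}^pq_jz^j$
with $q_0=1$ and all zeros in the open left half-plane. Its coefficients are
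positive, and Poisson's formula gives
\begin{equation}
\label{poisson}
\log q(y)=\frac1\pi\int_0^\infty\frac{\log E(yu)}{1+u^2}\,\dd u,\qquad y>0 .
\end{equation}
With $y_0:=px_0$ we shall prove
\begin{equation}
\label{qbounds}
q(y)^2\leq\Lambda^p\ee^{2y}\quad(0<y\leq p),\qquad
\frac{q(y_0)^2}{E(y_0)}\geq\frac{\Lambda^p}{\ee^2p},\qquad
\frac{q'(y_0)}{q(y_0)}\leq1 .
\end{equation}

Let $Q(x):=x$ for $0\leq x\leq1$ and $Q(x):=1+\log x$ for $x\geq1$. We first
show that
\begin{equation}
\label{Ebounds}
\frac{\ee^{2pQ(x)}}{\ee^2p}\leq E(px)\leq\ee^{2pQ(x)},\qquad x\geq0 .
\end{equation}
Indeed, $\sqrt{E(px)}\leq\sum_{j\leq p}(px)^j/j!$. This sum is at most
$\ee^{px}$, and for $x\geq1$ it is at most $x^p\ee^p$. For the lower bound we
use $k!\leq\ee\sqrt k\,(k/\ee)^k$ and keep one term of $E$. If $x\geq1$, we
keep the last term. If $y:=px<p$, put $k:=\lfloor y\rfloor+1\leq p$. As
$y^{k-1}\ee^{-y}$ decreases on $[k-1,k]$,
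\begin{equation*}
\ee^{-y}\frac{y^{k-1}}{(k-1)!}\geq\ee^{-k}\frac{k^k}{k!}\geq
\frac1{\ee\sqrt p},
\end{equation*}
and \eqref{Ebounds} follows. Inserting it into \eqref{poisson} yields
\begin{equation}
\label{qP}
\frac{\ee^{2pP(x)}}{\ee^2p}\leq q(px)^2\leq\ee^{2pP(x)},\qquad\text{where}\quad
P(x):=\frac2\pi\int_0^\infty\frac{Q(xu)}{1+u^2}\,\dd u .
\end{equation}
Differentiation under the integral sign gives
\begin{equation*}
P'(x)=\frac2\pi\int_0^\infty\frac{\min\{u,1/x\}}{1+u^2}\,\dd u
=\frac1\pi\log\Big(1+\frac1{x^2}\Big)+\frac{2\arctan x}{\pi x},
\end{equation*}
and integration from $0$ gives $P(x)=xP'(x)+\frac2\pi\Ti(x)$. The function
$P'$ is strictly decreasing and satisfies $P'(x)<1/x$, and $P'(x_0)=1$ by
\eqref{x0}. So $P-Q$ is maximal at $x_0$, and
\begin{equation*}
P(x_0)-Q(x_0)=\frac2\pi\Ti(x_0)=\frac12\log\Lambda .
\end{equation*}
Together with \eqref{Ebounds} and \eqref{qP}, this proves the first two
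inequalities of \eqref{qbounds}.

For the third, note that $yE'(y)\leq2pE(y)$. By the Cauchy--Schwarz inequality
we also have
$E'(y)=2\sum_{j=1}^p\frac{y^j}{j!}\frac{y^{j-1}}{(j-1)!}\leq2E(y)$.
Differentiating \eqref{poisson}, we obtain
\begin{equation*}
\frac{q'(y_0)}{q(y_0)}\leq\frac2\pi\int_0^\infty
\frac{\min\{u,p/y_0\}}{1+u^2}\,\dd u=P'(x_0)=1 .
\end{equation*}

\subsection{Proof of Theorem \ref{lower}}
\label{subs:subsA.4}

Reflecting the design about the origin changes $\I_{jk}$ to
$(-1)^{j+k}\I_{jk}$ and preserves $\K$. We may therefore assume $m\geq0$.

Suppose first that $m\geq1/4$. The matrix $C$ is unchanged when the order of
the design points is reversed, so $\I[s^p]=\I[(2m-s)^p]$. Hence
\begin{equation*}
\K\geq\|(2m-s)^p\|^2\geq\frac{(1+2m)^{2p}}{p+1}\geq\frac{(9/4)^p}{p+1}.
\end{equation*}
This suffices, because $\Lambda\leq\ee^{4x_0/\pi}<\ee^{2.4/\pi}<9/4$.

Now let $0\leq m\leq1/4$. Let $\I_c$ be the FIM of the design translated to
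centre $0$, so that $\I[f]=\I_c[f(\cdot+m)]$. Take $\nu$ from Theorem
\ref{compare} for $\I_c$.

We compute the variance of the generalized least squares trend at the complex
point $m+\ii$ in two ways. Expansion in powers of $s-m$ shows that it equals
$\sum_{j,k}\ii^{\,k-j}(\I_c^{-1})_{jk}$, which is at least $\tr\Sigma_\nu$ by
\eqref{entrywise}. Expansion in powers of $s$ shows that it is at most
$\lambda_{\max}(\I^{-1})\sum_{j=0}^p(1+m^2)^j$. Thus
\begin{equation}
\label{small}
\lambda_{\max}(\I^{-1})\geq\frac{\tr\Sigma_\nu}{(p+1)\,\ee^{pm^2}} .
\end{equation}

Next, let $f(s):=\sum_{k=0}^p(y_0s)^k/k!$, $g:=f(\cdot+m)$ and
$\boldsymbol a:=(j!\,q_j)_{j=0}^p$. Then $\|f\|^2=E(y_0)$ and
\begin{equation*}
\boldsymbol a^{\top}\Sigma_\nu\boldsymbol a=\int|q(\ii\omega)|^2\nu(\dd\omega)
=\int E\,\dd\nu=\tr\Sigma_\nu .
\end{equation*}
The coefficients of $g$ are nonnegative. By \eqref{entrywise} and the
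Cauchy--Schwarz inequality,
\begin{equation*}
\I[f]=\I_c[g]\geq g^{\top}\Sigma_\nu^{-1}g\geq
\frac{(\boldsymbol a^{\top}g)^2}{\tr\Sigma_\nu},\qquad\text{where}\quad
\boldsymbol a^{\top}g=\sum_{j=0}^pq_jf^{(j)}(m)
=\sum_{j+k\leq p}q_jy_0^j\frac{(my_0)^k}{k!}.
\end{equation*}
Without the restriction $j+k\leq p$ the last sum equals $q(y_0)\ee^{my_0}$.
Normalize its terms to a probability distribution on the pairs $(j,k)$. By
\eqref{qbounds}, the mean of $j+k$ is
\begin{equation*}
y_0\frac{q'(y_0)}{q(y_0)}+my_0\leq(1+m)x_0p\leq\frac{3p}4 .
\end{equation*}
Markov's inequality gives $\boldsymbol a^{\top}g\geq q(y_0)\ee^{my_0}/4$.
Using \eqref{qbounds} once more, we get
\begin{equation}
\label{large}
\lambda_{\max}(\I)\geq\frac{q(y_0)^2\,\ee^{2my_0}}{16\,E(y_0)\,\tr\Sigma_\nu}
\geq\frac{\Lambda^p\,\ee^{2pmx_0}}{16\,\ee^2p\;\tr\Sigma_\nu}.
\end{equation}
Since $2x_0>m$ and $16\ee^2<120$, the product of \eqref{small} and
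\eqref{large} yields \eqref{lowerbound}. \proofend

\subsection{Proof of Theorem \ref{upper}}
\label{subs:subsA.5}

The spectral measure $\mu$ belongs to ${\mathcal M}_p$. By \eqref{limit} it is
enough to show that $\cond\Sigma_\mu<2(p+1)^3\Lambda^p$. First,
$\lambda_{\max}(\Sigma_\mu)\leq\tr\Sigma_\mu=\int E\,\dd\mu=1$.

For $\boldsymbol a\in{\mathbb R}^{p+1}$ put $F(z):=\sum_{j=0}^pa_jz^j/j!$ and
$G(z):=F(z)/\big((1+z)q(z)\big)$. The function $G$ is analytic in the closed
right half-plane and is $O(1/z)$ at infinity. For $y>0$, Cauchy's formula and
the Cauchy--Schwarz inequality give
\begin{equation*}
G(y)^2\leq\frac1{4\pi y}\int_{\mathbb R}|G(\ii\omega)|^2\,\dd\omega
=\frac{\boldsymbol a^{\top}\Sigma_\mu\boldsymbol a}{4y}.
\end{equation*}
We have $F(y)=\boldsymbol a^{\top}g_y$ with $g_y:=(y^j/j!)_{j=0}^p$.
Maximizing over $\boldsymbol a$ and applying \eqref{qbounds}, we obtain
\begin{equation*}
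g_y^{\top}\Sigma_\mu^{-1}g_y\leq\frac{(1+y)^2q(y)^2}{4y}
\leq\frac{(1+y)^2}{4y}\Lambda^p\ee^{2y},\qquad0<y\leq p .
\end{equation*}
By \eqref{limit}, $\Sigma_\mu^{-1}$ is a limit of FIMs of centred designs, so
its entries are nonnegative by \eqref{entrywise}. The left-hand side is
therefore at least $(\Sigma_\mu^{-1})_{jj}\,y^{2j}/(j!)^2$. Choose
$y=\max\{j,1\}$, and for $j\geq1$ use $j!\leq\ee\sqrt j\,(j/\ee)^j$. This
gives $(\Sigma_\mu^{-1})_{jj}\leq\ee^2(p+1)^2\Lambda^p/4$ for all $j$. Hence
\begin{equation*}
\cond\Sigma_\mu\leq\tr\Sigma_\mu^{-1}\leq\frac{\ee^2}4(p+1)^3\Lambda^p
<2(p+1)^3\Lambda^p .
\end{equation*}
The limit of $\kappa_p^{1/p}$ now follows from Theorems \ref{compare} and
\ref{lower}. \proofend

\subsection{Proof of Theorem \ref{ou}}
\label{subs:subsA.6}

We may take $U$ to have unit variance. Put $\rho:=\ee^{-\beta d}$ and
$\ell:=Nd$. The tridiagonal form of $C^{-1}$ \citep{ks,baran} gives
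\begin{equation*}
(1-\rho^2)\,\I[f]=\rho\,S_1[f]+(1-\rho)^2S_2[f]+\rho(1-\rho)S_3[f],
\end{equation*}
where
\begin{equation*}
S_1[f]:=\sum_{r=1}^N\big(f(s_r)-f(s_{r-1})\big)^2,\qquad
S_2[f]:=\sum_{r=0}^Nf(s_r)^2,\qquad S_3[f]:=f(0)^2+f(\ell)^2 .
\end{equation*}
Let $f(s):=T_p(2s/\ell-1)$, where $T_p$ is the Chebyshev polynomial. On
$[0,\ell]$ we have $|f|\leq1$ and $|f'|\leq2p^2/\ell$. So
$S_1[f]\leq4p^4/N$, $S_2[f]\leq2N$ and $S_3[f]=2$. For $g(s):=(s/\ell)^k$ with
$1\leq k\leq p$ we have $S_1[g]\geq1/N$, $S_2[g]\geq N/(2p+1)$ and $S_3[g]=1$.
Consequently
\begin{equation*}
\I[f]\leq6p^4\,\I[g]\leq6p^4\ell^{-2k}\lambda_{\max}(\I).
\end{equation*}
As $\|f\|^2\geq f(-1)^2/(p+1)$, it follows that
\begin{equation*}
\K\geq\frac{\big(\ell^kT_p(1+2/\ell)\big)^2}{6p^4(p+1)},\qquad1\leq k\leq p .
\end{equation*}
The polynomial $T_p(1+2x)$ has nonnegative coefficients and constant term $1$.
Take $k=p$ if $\ell\geq1$ and $k=1$ if $\ell<1$. In both cases
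\begin{equation*}
\ell^kT_p(1+2/\ell)\geq T_p(3)-1\geq\tfrac23T_p(3)\geq\tfrac13(1+\sqrt2)^{2p},
\end{equation*}
which proves the lower bound.

For the upper bound take $\ell=1$, let $\beta\to\infty$, and then let
$N\to\infty$. Then $\I/N$ tends to the Hilbert matrix, whose trace is at most
$p+1$. The trace of its inverse is $\sum_{j=0}^p(2j+1)\|\Pi_j(2s-1)\|^2$,
where $\Pi_j$ is the Legendre polynomial. The coefficients of $\Pi_j(2s-1)$
alternate in sign, so $\|\Pi_j(2s-1)\|\leq\Pi_j(3)$. Laplace's integral gives
$\Pi_j(3)\leq(3+\sqrt8)^j=(1+\sqrt2)^{2j}$. The product of the two traces is
thus at most $(p+1)^3(1+\sqrt2)^{4p}$. \proofend

\subsection{Proof of Theorem \ref{irregular}}
\label{subs:subsA.7}

Let $\boldsymbol z:=\big((-1)^r\big)_{r=0}^{p+1}$. A polynomial of degree at
most $p$ cannot change sign $p+1$ times, so the square matrix
$X:=[H^{\top},\boldsymbol z]$ is invertible. For $\epsilon>0$ define
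\begin{equation*}
\theta_{jr}:=\pi r+\epsilon(-1)^rs_r^j,\qquad
C_\epsilon:=\Big[\sum_{j=0}^p\cos(\theta_{jr}-\theta_{jl})\Big]_{r,l=0}^{p+1}
=\sum_{j=0}^p\big(\boldsymbol x_j\boldsymbol x_j^{\top}
+\boldsymbol y_j\boldsymbol y_j^{\top}\big),
\end{equation*}
where $\boldsymbol x_j:=(\cos\theta_{jr})_r=\boldsymbol z+O(\epsilon^2)$ and
$\boldsymbol y_j:=(\sin\theta_{jr})_r=\epsilon(s_r^j)_r+O(\epsilon^3)$. Then
\begin{equation*}
X^{-1}C_\epsilon(X^{-1})^{\top}=
\begin{bmatrix}\epsilon^2I+O(\epsilon^4)&O(\epsilon^2)\\
O(\epsilon^2)&p+1+O(\epsilon^2)\end{bmatrix}.
\end{equation*}
The Schur complement of the last entry is $\epsilon^2I+O(\epsilon^4)$, so
$C_\epsilon$ is nonsingular for small $\epsilon$. The inverse of this Schur
complement is the upper left block of $X^{\top}C_\epsilon^{-1}X$, that is,
$HC_\epsilon^{-1}H^{\top}$. Fix $\epsilon$ so small that its condition number
is less than $1+\delta$.

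The numbers $s_r-s_0$, $1\leq r\leq p+1$, are rationally independent. By
Kronecker's theorem, for each $j$ there is a real $\omega_j$ for which all
$\omega_j(s_r-s_0)$ are as close as we wish to $\theta_{jr}-\theta_{j0}$
modulo $2\pi$. For such frequencies and small $\beta$, the covariance matrix
generated by $\ee^{-\beta|s|}\sum_j\cos(\omega_js)$ is arbitrarily close to
$C_\epsilon$. The claim follows by continuity. \proofend

\subsection{Proof of Theorem \ref{sheet}}
\label{subs:subsA.8}

Let $\I$ be the FIM of model \eqref{2Dmodel}, and let $\I_1,\I_2$ be the FIMs
of the two one-dimensional experiments. The covariance matrix on the grid is a
Kronecker product, so the bilinear form given by its inverse factorizes on
functions of the form $f(s)g(t)$. In particular $\I_2[1]\,\I_1$ and
$\I_1[1]\,\I_2$ are principal submatrices of $\I$. Eigenvalue interlacing
gives $\K\geq\max\{\K_1,\K_2\}$.

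Now suppose that the two experiments coincide, and scale the covariance so
that $\I_1[1]=1$. Write a trend as $\psi=f(s)+g(t)$ with $g(0)=0$. Then
$\|\psi\|^2=\|f\|^2+\|g\|^2$, and
\begin{equation*}
\I[\psi]\leq2\I_1[f]+2\I_1[g]\leq2\lambda_{\max}(\I_1)\|\psi\|^2 .
\end{equation*}
We can also write $\psi=a+\tilde f(s)+\tilde g(t)$, where $a$ is a constant
and $\tilde f,\tilde g$ are $\I_1$-orthogonal to the constants. These three
terms are $\I$-orthogonal, so
\begin{equation*}
\I[\psi]=\I_1[a]+\I_1[\tilde f]+\I_1[\tilde g]\geq
\lambda_{\min}(\I_1)\big(a^2+\|\tilde f\|^2+\|\tilde g\|^2\big)
\geq\tfrac13\lambda_{\min}(\I_1)\|\psi\|^2 .
\end{equation*}
Hence $\K\leq6\K_1$. The remaining statements follow from Theorems
\ref{lower} and \ref{upper}. \proofend
\end{appendix}

\end{document}
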